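# Near-Optimal Announced Factors for Budgeted Semantic-ID Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative recommender with Semantic IDs finds its top-$K$ items by exploring a catalog trie. Given $M$ nodes per model call and $Y$ calls, BUDGET-SIDECAR (Chaudhari, 2026) announces after the first call a factor within which its final list will be exact. The announcement is valid, but it comes with no comparison to what other decoders could promise.

We compute in polynomial time the exact worst-case number of nodes needed to certify any factor below two, including exactness, in a given number of calls. The resulting planner never announces a larger factor than BUDGET-SIDECAR. It matches every factor below two that any decoder can certify, on every trie, using at most twice the calls or $Y-1$ times the memory. For arbitrary factors, $O(\log\log K)$ times the calls suffice. Both overheads are unbounded for BUDGET-SIDECAR. Finally, deciding whether a budget suffices for exactness is polynomial for $Y\le3$ and coNP-hard for $Y=4$.

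| | BUDGET-SIDECAR | This paper |
|---|---|---|
| Total nodes in $d$ rounds, factor $<2$ | upper bound | exact minimum |
| Passes relative to the best decoder, factor $<2$ | unbounded | at most $2\times$ |
| Memory at equal passes, factor $<2$ | $\Omega(n)\times$ on some tries | at most $(Y-1)\times$ |
| Passes relative to the best decoder, any factor | unbounded | $O(\log\log K)\times$ |

**Table 1.** Guarantees after a fixed first pass, for a catalog of $n$ items.

## 1. Introduction

Generative recommenders identify an item by a sequence of $L$ codes and predict these codes autoregressively (Rajput et al., 2023). The valid sequences form a trie. With tree attention, one model call can evaluate many of its nodes together (Miao et al., 2024; Cai et al., 2024).

Chaudhari (2026) uses this to certify a top-$K$ list: the probability of an unexplored prefix bounds every item below it. The main theorem of that paper treats a budget of $M$ nodes per pass and $Y$ passes, and gives a factor $1+\delta^*(M,Y)$ that can be announced after the first pass. A deployment that receives a large factor, however, cannot tell whether its budget or its planner is at fault. This raises our question: how close to the best possible announcement can an efficient decoder come?

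Two features of BUDGET-SIDECAR limit its announcement. It considers only plans that descend one level at a time and then evaluate whole subtrees. It also measures progress against the $K$-th score of the first pass, even when the frontier already proves that better items exist.

We remove both limitations. The search becomes a game in which an adversary moves pebbles down the trie. The value of this game is concave in the number of pebbles, which lets us optimize over all adaptive strategies. The right reference score turns out to be the $K$-th largest probability per item among the known prefixes and items.

Section 2 fixes the model, and Section 3 solves the game when only the total number of nodes is charged. Section 4 imposes the limit per pass and states the improved announcement. Appendix A contains the assumptions and proofs.

## 2. Decoders and certificates

We first recall the model and the announcement that we improve. We then introduce a better lower bound on the $K$-th best probability.

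**Passes over the trie.** For a prefix or item $v$, let $p(v)$ be its probability and $n_v$ its number of items. The *skeleton* consists of the prefixes with $n_v\ge2$, and $\sigma(v)$ is the size of the skeleton subtree rooted at $v$. Single-item prefixes need no evaluation, so we identify them with their items.

A pass *feeds* a set of skeleton nodes and reveals the probabilities of their children. A node can be fed only together with or after its parent. The first pass is round $0$. After round $r$:

- $E_r$ is the set of *scored* items, whose parents have been fed.
- $F_r$ is the *frontier*, the unfed skeleton nodes whose parents have been fed.
- $s_K(r)$ is the $K$-th largest probability in $E_r$.
- $U_r$ is the largest probability in $F_r$, or $0$ if $F_r$ is empty.

The elements of the *cut* $X_r=E_r\cup F_r$ partition the catalog.

**Guarantees.** If $U_r\le\alpha s_K(r)$ with $\alpha\ge1$, the $K$ best scored items are within a factor $\alpha$ of the true top-$K$ at every rank (Chaudhari, 2026, Proposition 2).

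Throughout, the outcome of the first pass is fixed. A *completion* is any assignment of item probabilities consistent with it. A decoder *guarantees $\alpha$ with budget $(M,Y)$* if, on every completion, it reaches $U\le\alpha s_K$ within $Y-1$ further passes of at most $M$ nodes. Such a decoder may be adaptive and computationally unbounded.

**The announcement of BUDGET-SIDECAR.** For a threshold $t$, plan $i$ descends $i$ levels below a frontier prefix, one per round, through the nodes above $t$. It then feeds the whole subtrees of the nodes above $t$ at level $i$. Each plan has a cost bound, which is at least the size of the largest skeleton subtree at level $i$.

Let $S_m^*(t)$ sum, over the frontier prefixes above $t$, the least bound among plans $i\le m$. These plans feed every node above $t$ in $m+1$ rounds, using at most $S_m^*(t)$ nodes (Chaudhari, 2026, Proposition 3). Put

$$R^*(t)=\min_{0\le m\le L-2}\big(\lceil S_m^*(t)/M\rceil+m\big),\qquad \delta^*=\inf\{\delta\ge0:R^*((1+\delta)s_K(0))\le Y-1\}.$$

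Theorem 2 of that paper states that $1+\delta^*$ is achieved, that $Y_{\min}=1+R^*(s_K(0))$ passes give exactness, and that re-planning does not increase $\delta^*$.

**Densities.** The *density* of $v$ is $p(v)/n_v$. Let $\tau_r$ be the $K$-th largest density in $X_r$, so that $\tau_r\ge s_K(r)$.

**Lemma 1 (density).** *The sequence $\tau_r$ is non-decreasing. If $t<2\tau_r$, then $s_K\ge\tau_r$ as soon as every skeleton node of probability above $t$ has been fed.*

Thus, for factors below two, a decoder may plan against $\tau_0$ before it has found any item that attains this score.

## 3. The exact cost of a catalog trie

In this section a pass may have any size, and we minimize the total number of nodes fed in $d$ rounds.

**Pebbles.** Let $G$ be a subforest of the skeleton below $F_0$, closed under taking ancestors up to $F_0$. Unless stated otherwise, $G$ is that whole skeleton. Let $\ell(v)$ count the leaves of $G$ in the subtree of $v$. To *clear $t$ on $G$* is to feed every node of $G$ with probability above $t$. Define

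$$\kappa_t(v)=\max\{k\in\mathbb Z:\ 0\le k\le\ell(v),\ kt<p(v)\}.$$

In the *pebble game*, pebbles sit on frontier prefixes in $G$, at most $\ell(v)$ of them on $v$. When the decoder feeds a node carrying pebbles, the adversary either discards each pebble or moves it to a new frontier prefix of $G$ below that node. The decoder wins when no pebble remains. Starting with $\kappa_t(f)$ pebbles on each $f\in F_0$ models the clearing of $t$.

**The value of the game.** Set $W_d(v,0)=0$, set $W_0(v,k)=\infty$ for $k\ge1$, and for $d\ge1$ let

$$W_d(v,k)=\min_S\Big(|S|+\max_{\sum_u k_u\le k}\ \sum_{u\in\partial S}W_{d-1}(u,k_u)\Big).\tag{1}$$

Here $S$ ranges over the ancestor-closed subsets of the subtree of $G$ at $v$. The boundary $\partial S$ consists of the children in $G\setminus S$ of nodes of $S$, with $\partial\emptyset=\{v\}$. For the whole frontier, write

$$W_d(t)=\sum_{f\in F_0\cap G}W_d(f,\kappa_t(f)).$$

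We write $W_d^G(t)$ when the forest matters. Although (1) ranges over exponentially many sets, it can be solved exactly.

**Proposition 1 (concavity).** *For $d\ge1$, the function $k\mapsto W_d(v,k)$ is non-decreasing, concave, and constant for $k\ge\ell(v)$. For $d\ge2$,*

$$W_d(v,k)=\min_{\mu\in\{0,\dots,\sigma(v)\}}\big(\mu k+\Phi_d(v,\mu)\big),\tag{2}$$

*where*

$$\Phi_d(v,\mu)=\min\Big\{\max_{j\ge0}\big(W_{d-1}(v,j)-\mu j\big),\ \ 1+\sum_{u\text{ child of }v\text{ in }G}\Phi_d(u,\mu)\Big\}.\tag{3}$$

Intuitively, $\mu$ is the price of a pebble. Concavity makes pricing lossless in every round, and at a fixed price the subtrees can be treated separately.

**Theorem 1 (exact cost).** *Among all decoders with $d\ge1$ rounds after the first pass, the least worst-case number of nodes fed is*

1. *$W_d(t)$ for clearing a threshold $t>0$;*
2. *$W_d(\alpha\tau_0)$ for reaching $U\le\alpha s_K$, where $1\le\alpha<2$;*
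3. *$W_d(\tau_0)$ for returning an exact top-$K$ list, with or without a certificate.*

*These values and optimal strategies are computable in polynomial time.*

Parts 2 and 3 also cover decoders that exploit the growth of $s_K$ during the run. The adversary can keep $s_K$ arbitrarily close to $\tau_0$ while playing the pebble game at full strength.

## 4. Announcing under a budget

We now limit each pass to $M$ nodes. We first treat factors below two, then arbitrary factors, and finally the limits of both planners.

**From nodes to passes.** Splitting $d$ batches of total size $W$ into passes takes at most $\lceil W/M\rceil+d-1$ passes. After round $r$, we evaluate $W_d$ on $F_r$ and define

$$R_r(t)=\min_{1\le d\le L}\big(\lceil W_d(t)/M\rceil+d-1\big),\qquad t_r=\min\{t\ge\tau_r:R_r(t)\le Y-1-r\},$$

$$\alpha_r=\begin{cases}t_r/\tau_r&\text{if }t_r<2\tau_r,\\ t_r/s_K(r)&\text{otherwise.}\end{cases}$$

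**Algorithm 1 (the minimax planner).**

1. After the first pass, announce the factor $\hat\alpha(M,Y)=\alpha_0$ and the number of passes $\hat Y(M)=1+R_0(\tau_0)$ for exactness.
2. For $r=0,\dots,Y-2$:
   - Choose a depth $d$ attaining $R_r(t_r)$.
   - Let $S$ be the union, over $f\in F_r$, of sets attaining $W_d(f,\kappa_{t_r}(f))$ in (1).
   - Feed $\min(|S|,M)$ nodes of $S$, parents first.
3. Return the $K$ best scored items.

**Theorem 2 (near-optimal announced factor).** *For every trie, first pass, $K$, $M$ and $Y\ge2$:*

1. *Algorithm 1 guarantees $\hat\alpha(M,Y)$, and $\hat Y(M)$ passes certify exactness. Moreover, $\alpha_{r+1}\le\alpha_r$ for every $r$.*
2. *$\hat\alpha(M,Y)\le1+\delta^*(M,Y)$ and $\hat Y(M)\le Y_{\min}(M)$.*
3. *If any decoder guarantees a factor $\alpha<2$ with budget $(M,Y)$, then for every $M'\ge1$,*
$$\hat\alpha\Big(M',\ Y-1+\Big\lceil\frac{(Y-1)M}{M'}\Big\rceil\Big)\le\alpha.$$
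*In particular, $\hat\alpha(M,2Y-2)\le\alpha$ and $\hat\alpha((Y-1)M,Y)\le\alpha$.*

Parts 1 and 2 imply the three guarantees of Chaudhari's theorem for the new planner. Part 3 makes a poor announcement informative. For example, if $\hat Y(M)>2Y-2$, then no decoder can promise an exact list with budget $(M,Y)$.

**Larger factors.** For $\alpha\ge2$, a prefix with few items can lie below the threshold and still hold an item needed to raise $s_K$. The decoder must then choose which such prefixes to follow. A binary search over $O(\log K)$ candidate levels for $s_K$ resolves this choice.

**Theorem 3 (arbitrary factors).** *Let $C_K=3+10\lceil\log_2(2+\lfloor\log_2K\rfloor)\rceil$. For all $M,y\ge1$, a factor $\tilde\alpha$ can be computed in polynomial time after the first pass such that:*

1. *no decoder guarantees a factor smaller than $\tilde\alpha$ with budget $(M,1+y)$;*
2. *a polynomial-time decoder guarantees $\tilde\alpha$ with budget $(M,1+C_Ky)$.*

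The overhead is independent of the catalog, its depth, and the factor. A deployment can compute both announcements for its budget and run the decoder with the smaller one.

**Comparison with BUDGET-SIDECAR.** Chaudhari (2026, Section 4) argues that its plans exhaust the options with a worst-case guarantee. The following instances show that other strategies can be much better.

**Proposition 2 (separation).** *Let $K=1$.*

1. *There are arbitrarily large catalogs with $L=4$ and $n$ items on which $\hat\alpha(3,3)=1$, whereas $\delta^*(M,3)=0$ requires $M>n/4$.*
2. *Let $n=2^D$, let $y$ divide $D$, and let $1\le k<n$ be an integer. On some catalog with $n+1$ items, $\hat\alpha(kyn^{1/y},y+1)=1$, whereas $1+\delta^*(M,Y)>k$ whenever $M<n/2^{Y-1}$.*

Take $y=2$ and $k=n^{1/4}$ in part 2. With $M=2n^{3/4}$, Algorithm 1 announces exactness in three passes. BUDGET-SIDECAR announces a factor above $n^{1/4}$ for every $Y<\frac14\log_2n$.

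**The need for slack.** Theorem 1 is exact, while Theorem 2 allows extra resources. Some loss is unavoidable for efficient planners.

**Proposition 3 (complexity).** *For $Y\le3$ and $1\le\alpha<2$, one can decide in polynomial time whether $\alpha$ can be guaranteed with budget $(M,Y)$. For $Y=4$, the question is coNP-hard, even for $K=1$ and $\alpha=1$, with $L$ part of the input. Hence, unless P $=$ NP, no polynomial-time planner always announces exactness within fewer than $4/3$ times the optimal number of rounds after the first pass.*

**Remark (scope).** Optimality refers to the worst completion of a given first pass. For $\alpha>1$, the competitors are the decoders that certify through $U\le\alpha s_K$. For exactness, they are all correct decoders. The best efficient overhead between $4/3$ and $2$ remains open, as does the need for $\log\log K$ in Theorem 3. We make no empirical claims.

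## 5. Related work

We know of no earlier bound that compares an announced factor with the best one attainable on the same trie.

**Certified and speculative decoding.** The model, the certificate, and the count of heavy prefixes by probability mass are due to Chaudhari (2026). Sequoia (Chen et al., 2024) and CAST (Lee and Eo, 2026) optimize speculation trees for expected acceptance or throughput. Sui and Tang (2026) compute the cheapest top-$k$ certificate in hindsight for a matrix of losses. Our benchmark is instead the best adaptive decoder against unknown probabilities.

**Tree layout.** With one pebble, our game is close to partitioning a tree into blocks so that every root-to-leaf path meets few of them. Clark and Munro (1996) solve that problem optimally, and Demaine et al. (2015) determine its worst-case behavior. Descending by blocks, as in Proposition 2, is the standard idea of that literature. In our game, many pebbles share each pass, and the blocks depend on how the pebbles split.

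**Robust optimization.** The dualization of a sum of $k$ largest terms in (2) is the device of Bertsimas and Sim (2003). Multi-stage problems with a discrete adversarial budget are often intractable (Goerigk et al., 2022). Here concavity survives every round, so the device can be iterated. The reduction in Proposition 3 is in the spirit of hardness proofs for bilevel knapsack with unary data (Caprara et al., 2014).

**Parallel search.** The conversion of work and depth into passes is Brent's (1974) argument, also used by Chaudhari. The last phase of each probe in Theorem 3 follows the usual analysis of parallel best-first search (Karp and Zhang, 1993), applied to blocks of nodes.

## Impact Statement

These results concern the resources needed to certify the ranking of a fixed model. They may help operators size a serving budget, and they say nothing about the quality or fairness of that ranking.

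## Appendix A. Assumptions and proofs

**Assumptions.**

- **A1.** The trie is known, item probabilities are positive, and the probability of a prefix is the sum over its items.
- **A2.** Passes reveal only the probabilities described in Section 2, and every consistent completion is possible.
- **A3.** The first pass scores at least $K$ items.
- **A4.** Decoders are deterministic. Randomness does not help a guarantee that must hold with certainty.

Ties are allowed, and a list is exact if no outside item is more probable than one of its items. Running times count arithmetic operations.

**Proof of Lemma 1.** The density of a node is a weighted average of the densities of its children. Hence a walk that always moves to a densest child never loses density. Starting such walks at the $K$ densest elements of $X_r$ shows that $\tau_{r+1}\ge\tau_r$. Each skeleton node on these walks has probability at least $2\tau_r>t$. Once all these nodes are fed, the walks end in $K$ distinct scored items of probability at least $\tau_r$. ∎

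**Proof of Proposition 1.** For $d=1$ and $k\ge1$, the value is the size of the subtree of $G$ at $v$, so the first claim holds.

Let $d\ge2$ and fix $S$. Collect all increments $\Delta$ of the functions $W_{d-1}(u,\cdot)$ with $u\in\partial S$. By induction these functions are concave and non-decreasing, so the inner maximum in (1) is the sum of the $k$ largest increments. This sum is non-decreasing and concave in $k$. It is constant for $k\ge\ell(v)$, because at most $\sum_u\ell(u)\le\ell(v)$ increments are positive. All three properties survive adding $|S|$ and minimizing over $S$.

The increments are integers between $0$ and $\sigma(v)$. The sum of the $k$ largest therefore equals

$$\min_{\mu\in\{0,\dots,\sigma(v)\}}\Big(\mu k+\sum_\Delta(\Delta-\mu)^+\Big),$$

where the minimum is attained at the $k$-th largest increment, or at $\sigma(v)$ if $k=0$. By concavity, the increments of $u$ contribute $\max_j(W_{d-1}(u,j)-\mu j)$ to the last sum.

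Now exchange the minima over $S$ and $\mu$. For fixed $\mu$, either $S$ is empty, or it contains $v$ and is chosen independently below each child. These are the two terms of (3). ∎

**The pebble game.** The lower bounds rest on the next three lemmas.

**Lemma 2 (value).** *With $k$ pebbles on $v$ and $d$ rounds, the decoder can win by feeding at most $W_d(v,k)$ nodes. The adversary has a strategy that keeps a pebble alive whenever fewer nodes are fed in the subtree of $v$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. The decoder feeds a minimizing set in (1) and recurses.

Conversely, suppose that the decoder feeds a set whose part in $G$ below $v$ is $S$. The adversary chooses a maximizing placement, which by Proposition 1 can respect $k_u\le\ell(u)$. Then $|S|+\sum_uW_{d-1}(u,k_u)\ge W_d(v,k)$. If fewer than $W_d(v,k)$ nodes are fed in total, some $u$ later receives fewer than $W_{d-1}(u,k_u)$, and a pebble survives there. ∎

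Call a scored item *$s$-large* if its probability is at least $s$.

**Lemma 3 (realization).** *Let a frontier prefix $v$ carry $k$ pebbles. Let $s,t>0$ and an integer $z\ge0$ satisfy $kt<p(v)$ and*

- *(a) $z\ge1$, or $p(v)<sn_v$;*
- *(b) $z\ge k$, or $sn_u>t$ for all $u\in G$.*

*For any play of the game, the probabilities below $v$ can be revealed online so that every prefix carrying a pebble has probability above $t$, and at most $z$ items below $v$ are $s$-large. If $z\ge k$ and a pebble survives, at most $z-1$ are $s$-large.*

*Proof.* We distribute $z$ marks over the cut below $v$. Let $k_x$ and $z_x$ count the pebbles and marks on $x$. We maintain

$$p(x)\in I_x=\begin{cases}(k_xt,\ \infty)&\text{if }z_x\ge1,\\ (k_xt,\ sn_x)&\text{if }z_x=0.\end{cases}$$

If $z\ge k$, we also maintain $z_x\ge k_x$. The hypotheses give these invariants initially.

When a frontier prefix $w$ is fed, it is replaced by new elements $x$ of the cut. Pass all its marks to these elements, at least one per pebble if $z\ge k$.

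Every $I_x$ is nonempty. This is clear unless $z_x=0$ and $k_x\ge1$, in which case the second alternative of (b) holds. Then $x$ has at least $k_x$ leaves of $G$ below it, with disjoint sets of more than $t/s$ items each, so $sn_x>k_xt$.

The lower endpoints sum to at most $k_wt<p(w)$. The upper endpoints sum to $\infty$ if $w$ had a mark, and to $sn_w>p(w)$ otherwise. Hence we can choose $p(x)\in I_x$ with sum $p(w)$. These values determine everything that the pass reveals below $w$.

An $s$-large item must carry a mark. If $z\ge k$, a surviving pebble keeps one mark on the frontier. Both counts follow. ∎

The answers in Lemma 3 extend to a completion on which the decoder has the same run. They are constrained only by strict inequalities, so the adversary does not rely on ties.

**Lemma 4 (equivalence).** *Fix any limits on the number and sizes of the passes.*

1. *A decoder can always clear $t$ on $G$ if and only if the game starting from $\kappa_t$ can be won.*
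2. *For $1\le\alpha<2$, a decoder can always reach $U\le\alpha s_K$ if and only if the game on the whole skeleton starting from $\kappa_{\alpha\tau_0}$ can be won.*

*Proof.* Suppose that the game can be won. Disjoint descendants $u$ of $v$ satisfy $\sum_u\kappa_t(u)\le\kappa_t(v)$. Thus, on any completion, placing $\kappa_t(u)$ pebbles on each frontier prefix is legal play. A win leaves no frontier prefix of $G$ above $t$, so it clears $t$. For $t=\alpha\tau_0<2\tau_0$, Lemma 1 then gives $U\le\alpha\tau_0\le\alpha s_K$.

Otherwise, since the game is finite, the adversary has a winning strategy. For part 1, realize it below each $f\in F_0$ by Lemma 3, with $z=0$ and $s>\max(1,t)$.

For part 2, choose $s>\tau_0$ so close to $\tau_0$ that $t=\alpha s$ gives the same pebble counts on $F_0$ as $\alpha\tau_0$. This is possible because $\kappa_t$ is a right-continuous step function of $t$. At most $K-1$ elements of $X_0$ have density at least $s$. Apply Lemma 3 with $z=1$ for the frontier prefixes among them and $z=0$ for the other frontier prefixes. Condition (b) holds because $sn_u\ge2s>t$.

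At most $K-1$ items are then $s$-large, and a pebble survives. Hence $U>\alpha s>\alpha s_K$. ∎

**Proof of Theorem 1.** Apply Lemma 2 below each frontier prefix. The least worst-case cost of winning from $\kappa_t$ is the sum $W_d(t)$. Lemma 4 gives parts 1 and 2, and Appendix B gives the running time.

For part 3, we show that an always-correct decoder must end with $U\le s_K$. Suppose that it returns a list $\Lambda$ while $U>s_K$. It returns the same list on every completion of its final state.

- If $\Lambda$ contains an unscored item, give that item a probability below $s_K$. This is possible because its frontier prefix holds another item. Then $K$ scored items beat it, and one of them is outside $\Lambda$.
- If all of $\Lambda$ is scored, put almost all of the probability $U$ on one unscored item. This item beats the worst item of $\Lambda$.

In both cases $\Lambda$ is wrong on some completion. Part 3 therefore follows from part 2 with $\alpha=1$. ∎

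**Proof of Theorem 2.** Theorem 1 applies after any round, since it assumes nothing about how the cut was obtained. Note that $R_r(t)$ is non-increasing in $t$ and vanishes exactly when $U_r\le t$.

*Part 1.* We first show that $R_{r+1}(t_r)\le Y-2-r$. This is immediate if $R_r(t_r)=0$. Otherwise, let $d$ and $S$ be as in Algorithm 1, and let primes denote values after the pass, at threshold $t_r$.

- If $|S|\le M$, all of $S$ is fed. Either $d=1$ and the threshold is cleared, or $W'_{d-1}\le W_d$.
- If $|S|>M$, a decoder could next feed the rest of $S$ and continue the original strategy. This clears $t_r$ in $d$ rounds with at most $W_d-M$ nodes. By Theorem 1, $W'_d\le W_d-M$.

In each case the round bound drops by at least one. Consequently $t_{r+1}\le\max(\tau_{r+1},t_r)$.

If $t_{r+1}=\tau_{r+1}$, then $\alpha_{r+1}=1$. Otherwise $t_{r+1}\le t_r$. If moreover $t_r<2\tau_r$, then $t_{r+1}<2\tau_{r+1}$ and $\alpha_{r+1}=t_{r+1}/\tau_{r+1}\le\alpha_r$. In the remaining case, $\alpha_{r+1}\le t_{r+1}/s_K(r+1)\le\alpha_r$.

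At $r=Y-1$ the threshold $t_r$ is cleared. Using Lemma 1 when $t_r<2\tau_r$, we get $U_r\le\alpha_rs_K(r)\le\alpha_0s_K(r)$. Finally, $Y\ge\hat Y(M)$ gives $t_0=\tau_0$ and $\alpha_0=1$.

*Part 2.* The plans of BUDGET-SIDECAR clear $t$, so Theorem 1 gives $W_{m+1}(t)\le S_m^*(t)$. Hence $R_0(t)\le R^*(t)$, and $\tau_0\ge s_K(0)$ yields $\hat Y\le Y_{\min}$.

For any $\delta$ feasible in the definition of $\delta^*$, we have $t_0\le\max(\tau_0,(1+\delta)s_K(0))$. Thus either $\alpha_0=1$ or $\alpha_0\le t_0/s_K(0)\le1+\delta$.

*Part 3.* Put $y=Y-1$. The competing decoder feeds at most $yM$ nodes in $y$ rounds, so $W_y(\alpha\tau_0)\le yM$ by Theorem 1. If $y>L$, the same bound holds for $W_L$. Indeed, level-by-level descent takes at most $L$ rounds and feeds only nodes that every clearing strategy must feed.

With memory $M'$, we obtain $R_0(\alpha\tau_0)\le\lceil yM/M'\rceil+y-1$. For the stated number of passes, this gives $t_0\le\alpha\tau_0<2\tau_0$ and $\alpha_0\le\alpha$. ∎

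**Proof of Theorem 3.** We define a test for $\alpha$, show that every attainable factor passes it, and show that every passing factor can be certified.

*Step 1: the test.* Put $B=yM$. For a skeleton node $u$, let its *cost* be $c(u)=W_y(u,1)$, computed on the whole skeleton. Items have cost $0$.

For $1\le j\le K$, let $\theta_j$ be the largest $\theta$ such that some $K+1-j$ elements of $X_0$ have density at least $\theta$ and total cost at most $2B$. It exists by A3. Put $\theta_j=\infty$ for $j>K$. Define two forests below $F_0$:

- $G_\alpha$ consists of the nodes with $n_u>\alpha$.
- $D_j$ consists of the nodes with $c(u)>B/j$ and their ancestors.

We say that $\alpha\ge1$ *passes* if

$$W_y^{G_\alpha}(\alpha\theta_j)\le B\quad\text{and}\quad W_y^{D_j}(\alpha\theta_j)\le B\qquad\text{for all }1\le j\le K.\tag{4}$$

All large $\alpha$ pass. Let $\tilde\alpha$ be the smallest passing factor, which Appendix B computes.

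*Step 2: attainable factors pass.* Suppose that a decoder guarantees $\alpha$ in $y$ rounds with at most $B$ nodes. Fix $j$. Choose $s$ just above $\theta_j$, so that $t=\alpha s$ gives the same pebble counts on $F_0$ as $\alpha\theta_j$ in both forests.

Call an element of $X_0$ *rich* if its density is at least $s$. By the definition of $\theta_j$,

$$\text{every set of rich elements of total cost at most }2B\text{ has at most }K-j\text{ members.}\tag{5}$$

To *guard* a prefix $u$, the adversary plays the one-pebble strategy of Lemma 2 on the whole skeleton below $u$. It realizes this play by Lemma 3 with $z=1$, using threshold $t$ if $p(u)>t$ and $p(u)/2$ otherwise. A guarded prefix yields at most one $s$-large item, and it yields none if its pebble survives. Removing its pebble takes at least $c(u)$ nodes.

By *default*, the adversary guards each rich prefix of $F_0$ and uses Lemma 3 with $k=z=0$ on the others. The guarded prefixes that yield an item have total cost at most $B$. By (5), the items of $E_0$ and the prefixes treated by default therefore supply at most $K-j$ items that are $s$-large.

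Whenever fewer than $K$ items are $s$-large, the decoder must end with $U\le\alpha s_K<t$. We apply this observation to four adversaries.

(a) *Use the default everywhere.* The decoder must remove the pebble of every rich prefix with $p(f)>t$. These prefixes therefore have total cost at most $B$.

(b) *Play on $G_\alpha$.* Below each $f\in F_0\cap G_\alpha$ with $p(f)>t$, play the strategy of Lemma 2 with $\kappa_t(f)$ pebbles. Take $z=1$ if $f$ is rich and $z=0$ otherwise. Lemma 3 applies because $sn_u>t$ on $G_\alpha$. Use the default elsewhere.

Each $s$-large item comes from a distinct rich element of $X_0$. By (a), these elements have total cost at most $B+B$. By (5), there are fewer than $K$ of them. So the decoder must remove all pebbles on $G_\alpha$, which gives the first inequality in (4).

(c) *Play on $D_j$ with few pebbles.* Suppose that the counts $\kappa_t(f)$ for $D_j$ sum to at most $j-1$. Play the strategy of Lemma 2 with $z=\kappa_t(f)$ wherever this count is positive, and use the default elsewhere. At most $(K-j)+(j-1)<K$ items are $s$-large. The second inequality in (4) follows.

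(d) *Many pebbles on $D_j$ are impossible.* Suppose that the counts sum to at least $j$. Choose $j$ distinct leaves $u_1,\dots,u_j$ of $D_j$, at most $\kappa_t(f)$ below each $f$. Each has cost above $B/j$.

Feed their strict ancestors free of charge, which can only help the decoder. Give each $u_i$ a probability above $t$, and give every other newly exposed element a probability below $s$. This is possible because $\kappa_t(f)t<p(f)$. Guard every $u_i$, and use the default on the prefixes of $F_0$ that contain no $u_i$.

Since $\sum_ic(u_i)>B$, the pebble of some $u_i$ survives. Again at most $(K-j)+(j-1)<K$ items are $s$-large, but now $U>t$. This is a contradiction.

Thus $\alpha$ passes, which proves part 1.

*Step 3: blocks and chases.* Unrolling the minimizers of (1) from $W_y(u,1)$ partitions the skeleton below $u$ into connected *blocks*. Every downward path from $u$ meets at most $y$ blocks, of total size at most $c(u)$.

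To *chase* $u$, follow densest children from $u$, feeding each block that the walk enters. This takes at most $y$ rounds and $c(u)$ nodes. It scores an item whose probability is at least the density of $u$.

Chase in parallel the elements that define $\theta_j$, and split the batches into passes. Within $3y$ passes, we have $K+1-j$ scored items of probability at least $\theta_j$. Here and below, strategies planned from $F_0$ skip nodes that have already been fed.

*Step 4: a probe.* Let $\alpha$ pass and let $j\le K$. We show that $10y$ passes establish one of

$$\text{(up)}\quad s_K\ge\theta_{2j},\qquad\qquad\text{(down)}\quad U\le\alpha\max(\theta_j,s_K).$$

If $2j\le K$, first chase the elements defining $\theta_{2j}$, in at most $3y$ passes. Then clear $\alpha\theta_j$ on $G_\alpha$ and on $D_j$. By (4), each clearing takes at most $2y$ passes.

Let $H$ be the set of frontier prefixes still above $\alpha\theta_j$. Every $u\in H$ lies outside both forests, so $n_u\le\alpha$ and $c(u)\le B/j$.

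Joining each node to a densest child partitions the subtrees rooted at $H$ into *strands*, each ending in an item. Give a strand with top node $v$ the priority $p(v)/\alpha$. Its item has probability at least $p(v)/n_v$, which is at least this priority. Every node on the strand has probability at most $\alpha$ times this priority.

Order the strands by decreasing priority, breaking ties by the depth of the top node and then by a fixed rule. A strand comes after all other strands that contain its ancestors. Let $q=2j-1$, and let $\pi$ be the $q$-th priority, or $0$ if there are fewer than $q$ strands.

Partition the skeleton below each $u\in H$ into blocks as in Step 3. A block is *released* once all its ancestor blocks have been fed. At that time, the position of the strand through its top node is known relative to those of the other released blocks. Run $3y$ passes, each feeding up to $M$ nodes from released blocks in strand order, parents first.

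Call a block *relevant* if its top node lies on one of the first $q$ strands. Ancestor blocks of relevant blocks are relevant. The relevant blocks lie along at most $q$ downward paths from $H$, so their total size is at most $qB/j<2yM$.

Hence fewer than $2y$ passes feed $M$ relevant nodes. Every other pass finishes all released relevant blocks, and $y$ such passes finish all relevant blocks. So the first $q$ strands are fed completely, and

$$U\le\alpha\max(\theta_j,\pi).$$

If $\pi=0$, (down) holds. Otherwise, these strands supply $2j-1$ newly scored items of probability at least $\pi$. If $2j>K$, this gives $s_K\ge\pi$. If $2j\le K$, adding the $K+1-2j$ chased items gives $s_K\ge\min(\theta_{2j},\pi)$. In either case, (up) holds or $s_K\ge\pi$, and the latter implies (down).

*Step 5: binary search.* Both outcomes persist under further passes. Index the probes by $j=2^i$, and let $h=1+\lfloor\log_2K\rfloor$.

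An initial chase for $\theta_1$ establishes (up) at $i=-1$ in $3y$ passes. The outcome (down) holds trivially at $i=h$. Binary search with at most $\lceil\log_2(h+1)\rceil$ probes finds an index $i$ with (up) at $i-1$ and (down) at $i$. Then $s_K\ge\theta_{2^i}$, and so $U\le\alpha s_K$. The total is at most $C_Ky$ passes. ∎

**Proof of Proposition 2.** In both instances, the first pass exposes one draft item and one frontier prefix $f$. We give probabilities up to normalization.

*Part 1.* The draft item has weight $2$ and $f$ has weight $3$. The children of $f$ are an item and a prefix $g$. The prefix $g$ has $b\ge2$ children with two items each, so $n=2b+2$. Then $\tau_0=2$, and there is one pebble.

Feeding $f$ and $g$, and then one child of $g$, shows that $W_2(\tau_0)\le3$. Hence $R_0(\tau_0)\le2$ for $M=3$.

For BUDGET-SIDECAR, $S_0^*\ge b+2$ and $S_1^*\ge b+1$ at every threshold below $3$. Two rounds require $S_0^*\le2M$ or $S_1^*\le M$. In both cases $M\ge b/2+1>n/4$.

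*Part 2.* The draft item has weight $1$. The prefix $f$ has weight $k+\frac12$ and is the root of a complete binary tree with $n$ items. Then $\tau_0=1$, and there are at most $k$ pebbles. Feeding $D/y$ levels below every pebble in each round gives $W_y(\tau_0)\le kyn^{1/y}$. With this memory, $R_0(\tau_0)\le y$.

For every $t<p(f)$ and $m\le D-1$, we have $S_m^*(t)\ge2^{D-m-1}$. Thus $R^*(t)\le Y-1$ requires, for some $m\le Y-2$,

$$2^{D-m-1}\le(Y-1-m)M\le2^{Y-2-m}M.$$

This forces $M\ge n/2^{Y-1}$. With less memory, the announced threshold is at least $p(f)>k$. ∎

**Proof of Proposition 3.** By Lemma 4, it suffices to consider the pebble game from $\kappa_t$, where $t=\alpha\tau_0$.

*At most two rounds.* With no rounds there must be no pebbles, and with one round the condition is $W_1(t)\le M$.

With two rounds, the decoder wins exactly when there are sets $S_f$ with $\sum_f|S_f|\le M$ and $\sum_fg_f(S_f)\le M$. Here $g_f(S)$ is the sum of the $\kappa_t(f)$ largest subtree sizes on $\partial S$. As in Proposition 1,

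$$\min_{|S|\le m}g_f(S)=\min_{0\le\mu\le\sigma(f)}\Big(\mu\kappa_t(f)+\min_{|S|\le m}\sum_{u\in\partial S}(\sigma(u)-\mu)^+\Big).$$

The inner minimum is a tree knapsack with unit sizes. A second knapsack divides the $M$ nodes among the prefixes $f$. Both take polynomial time.

*Three rounds: the numbers.* Take a 3-CNF formula with $m\ge2$ clauses and variables $x_1,\dots,x_\nu$. Put

$$A=3\nu+1,\qquad T=4A,\qquad M=m(T-1)-2A+1,\qquad h=2(M-m-A)>M.$$

Give $x_i$ the number $A+i$ and $\neg x_i$ the number $A-i$. One such number is less than $2A$, and any three sum to more than $2A$. So a multiset of them sums to $2A$ exactly when it is a complementary pair.

*The gadget.* For each such number $a$, the tree $H(a)$ has a top node with $a$ children. Below each child hang two paths, a long one with $q=T-1-a$ nodes and a short one with $a-1\le q$ nodes.

Suppose that one pebble is on the top and two rounds remain. The decoder can win with batches of sizes $(1,T-1)$ or $(1+a,T-1-a)$. Conversely, let the adversary move the pebble to a frontier node with the largest subtree.

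- If the top is not fed in the first of these rounds, the cost exceeds $T$.
- If the top is fed but some child is not, the two batches have sizes at least $1$ and $T-1$.
- Otherwise, let $i$ be the least number of nodes fed on a long path. The two batches have sizes at least $1+a+ai$ and $q-i$.

So the cost is at least $T$. If it equals $T$, the last batch has $T-1$ or $T-1-a$ nodes.

*The instance.* For each clause, create a root whose children are $M$ copies of $H(a)$ for each of its literals. Add a *broom*, which is a path of $h$ nodes whose last node has two leaf children.

Attach two items to every leaf and pad with chains to a common depth. Let the first pass expose a draft item of weight $2$ and these $m+1$ roots, each of weight $3$. Then $\tau_0=2$, and each root carries one pebble. The construction has polynomial size.

*If the formula is unsatisfiable, the decoder wins.* In round 1, it feeds the clause roots and $M-m$ nodes of the broom. The pebbles select one literal per clause, where a discarded pebble is assigned an arbitrary gadget. Two selected literals are complementary.

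In round 2, the decoder feeds the tops of the $m$ selected gadgets, the $2A$ children in the two complementary gadgets, and the remaining $M-m-2A$ nodes of the path. Round 3 then needs at most $m(T-1)-2A+1=M$ nodes.

*If the formula is satisfiable, the adversary wins.* Fix a satisfying assignment. After round 1, every clause has an untouched copy of a gadget for a true literal. The adversary directs the pebble of the clause into this copy and plays there as above. On the broom, it keeps the pebble alive as long as possible.

To win, the decoder must feed each clause root by round 2, since its subtree has more than $M$ nodes. It must also feed at least $T$ nodes in each chosen gadget and at least $h+1$ nodes of the broom. These bounds sum to

$$m+mT+h+1=3M.$$

Hence all of them are tight, no other node is fed, and every round has exactly $M$ nodes.

On the broom, tightness means that only one leaf is fed. Since $h>M$, this requires finishing the path in round 2 and feeding that leaf alone in round 3. Counting round 3 gives

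$$M=1+m(T-1)-\sum_{i\in I}a_i$$

for some subset $I$ of the chosen gadgets. Thus $\sum_{i\in I}a_i=2A$, so two true literals are complementary. This is a contradiction.

Three rounds therefore suffice exactly for the unsatisfiable formulas. A planner with ratio below $4/3$ would announce at most three rounds for those formulas and at least four for the others. ∎

## Appendix B. Computing the announced factor

**Catalog tables.** Let $N$ be the size of the skeleton. In (2) and (3), it suffices to take $j,k,\mu\le\sigma(v)$, and $\Phi_d(v,\mu)=0$ for $\mu\ge\sigma(v)$. Each pair $(v,d)$ therefore takes $O(\sigma(v)^2)$ operations. Since $\sum_v\sigma(v)\le LN$, all tables for $d\le L$ take $O(L^2N^2)$ time and $O(L^2N)$ space. Tracing the choices in (3) recovers an optimal set $S$. The tables for Algorithm 1 depend only on the catalog and are computed once.

**Per-request quantities.** One evaluation of $R_r(t)$ takes $O(L|F_r|)$ table lookups. The function is right-continuous and changes only at the values $p(f)/k$ with $f\in F_r$ and $1\le k\le\ell(f)$. There are at most $N$ such values, so sorting and binary search find $t_r$ exactly.

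**Arbitrary factors.** To find $\theta_j$, try each density in $X_0$ and sum the $K+1-j$ smallest costs among the elements at least that dense. The test (4) is evaluated by Proposition 1 on the forests $G_\alpha$ and $D_j$. It is right-continuous in $\alpha$ and changes only at integers up to $n$ and at the values $p(f)/(k\theta_j)$ with $k\le n$. Testing $\alpha=1$ and these polynomially many breakpoints gives $\tilde\alpha$.
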